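\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.3cm]{geometry}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\RP{\mathbb{R}P^1}
\def\Alt{{\rm Alt}}
\def\Ext{{\rm Ext}}
\def\bl{\rule[-1mm]{2.4mm}{2.4mm}}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{rmk}{Remark}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Optimization Problem for Multiband Filter\\ without Topological Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The real rational functions competing in the optimization problem for a filter with $m$ bands fall into $2^{m-1}$ topological classes. Bogatyr\"ev's equiripple criterion describes the optimum of one class, which may be arbitrarily worse than the global one. We give a necessary and sufficient alternation criterion for the optimum among all complex rational functions of bounded degree. It involves no classes, and the optimal modulus is unique on the real line. We then prove that this optimum determines the best deviation over all real classes up to a factor $O(m^2\log^2m)$, whatever the degree and the position of the bands. The exponent $2$ cannot be lowered. For the global real optimum the criterion is sufficient, but in general not necessary.
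\end{abstract}

\section*{Introduction}
The synthesis of a multiband electrical filter calls for a rational function of degree at most $n$ which is small on one collection of segments, the passbands, and large on another, the stopbands. For real functions this problem has many local optima. They are separated by the topological classes of Stiefel and Amer \cite{Sti,AS}, and $m$ bands give $2^{m-1}$ classes, some of which may be empty.

A.~Bogatyr\"ev \cite{B21} proved that each nontrivial class has a unique optimizer and characterized it by a projectively invariant alternation inequality. That theorem does not compare different classes. A function which passes its test may lose an arbitrarily large factor to a function of another class, already for three bands and $n=2$. To learn from it how good the best filter is, one has to solve exponentially many problems.

Here we remove the class from the statement. We let all complex functions of degree at most $n$ compete, so that all real classes take part at once. The optimizer of defect $d$ is characterized by the inequality
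$$
\Alt^*(R)\ge 4n+2-2d,
$$
where $\Alt^*$ counts the cyclic alternation points of $|R|$, real zeros and poles included. A real function with this property is optimal in the union of all classes.

The harder question is how much the complex optimum says about real functions when it is not real itself. We prove that the least real and complex deviations always satisfy
$$
Z_\CC\le Z_\RR\le {\rm const}\cdot m^2\log^2m\cdot Z_\CC
$$
with an absolute constant. We also construct band sets with $Z_\RR\ge{\rm const}\cdot(m/\log m)^2Z_\CC$. Thus a single equiripple function bounds all classes simultaneously, and some class attains this bound up to a factor which depends on the number of bands only.

\section{Filter problem and its local optima}
Let $E=E^+\sqcup E^-$ be a union of $m=m^++m^-$ disjoint nondegenerate closed segments of the real projective line $\RP$. It consists of $m^+\ge1$ passbands $E^+$ and $m^-\ge1$ stopbands $E^-$. The components of $\RP\setminus E$ are the transition bands. The number of those lying between a passband and a stopband is even, and we denote it by $2\nu$.

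\subsection{Two settings}
The \emph{deviation} of a rational function $R\not\equiv0,\infty$ is
$$
Z[R]:=\frac{\max_{E^+}|R|}{\min_{E^-}|R|}\in(0,\infty].
$$
Let $Z_\RR=Z_\RR(n,E)$ and $Z_\CC=Z_\CC(n,E)$ be its infima over the functions of degree at most $n$ with real and with complex coefficients respectively. Constants compete in both problems, so $Z_\CC\le Z_\RR\le1$.

The paper \cite{B21} measures the quality of a real function with $Z<1$ by the cross ratio $\kappa(Z)=(1+Z)^2/(4Z)$. Its best value in the class with transition indexes $\sigma$ is denoted there by $\varkappa(n,E,\sigma)$. If $Z_\RR<1$, then $\max_\sigma\varkappa(n,E,\sigma)=\kappa(Z_\RR)$, see \cite[Remark 1]{B21}.

\subsection{Historical remarks}
Zolotar\"ev \cite{Zol} solved the problem for two bands. Gonchar \cite{Gon} found the exponential rate of the deviation for a fixed set $E$ as $n\to\infty$. The real problem is usually treated one class at a time. This is so for the criterion of \cite{B21}, for the certified computations with prescribed signs in \cite{LSBN}, and for the recent explicit three band solutions \cite{B24,BG}. The complex problem on general plane sets is studied in \cite{IT,TW}.

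Passing to the squared modulus, which makes the constraints convex, is an old device of filter design \cite{HS,GHNV}. Demirtas \cite{Dem} states an alternation certificate of this kind for polynomial (FIR) filters. Our proof of the criterion combines this device with Akhiezer's perturbation scheme \cite{Akh}, which is also the scheme of \cite{B21}.

The return from a convex relaxation to a real solution by a generic projection is familiar in semidefinite programming. In particular, Luo, Sidiropoulos, Tseng and Zhang \cite{LSTZ} obtain a loss which is quadratic in the number of scalar constraints. Such bounds do not apply here. Every band imposes a continuum of constraints, and a real projection of the numerator may vanish inside a stopband, which makes the deviation infinite. Our main work is to get rid of these zeros. We know of no earlier comparison of $Z_\RR$ with $Z_\CC$ for $m$ bands which is uniform in the degree and in the geometry of $E$.

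\subsection{Equiripple criterion of a class is local}\label{example}
For a real function of full degree $n$ with $Z[R]<1$, \cite[Theorem 1]{B21} says that $R$ is optimal in its class if and only if it has at least $2n+2$ cyclic alternation points on $E$. Take $n=2$, $R_0(x)=x-1/x$, $0<\delta<1$ and
$$
E^+=\{|R_0|\le\delta\},\qquad E^-=\{|x|>1,\ |R_0|\ge1/\delta\}\ni\infty .
$$
There are two passbands and one stopband. Since $R_0$ is monotone, the six endpoints of $E$ are alternation points. So $R_0$ is the optimizer of its class, with $Z[R_0]=\delta^2$. On the other hand $|x|\le2$ on $E^+$ and $|x|\ge1/\delta$ on $E^-$. Hence the function $xR_0=x^2-1$ of the same degree has deviation at most $2\delta^3$.

\section{Setting without classes}
\subsection{Squared modulus}
Put $P^*(x):=\overline{P(\bar x)}$. Every nonzero polynomial of degree at most $2n$ which is nonnegative on $\RR$ equals $PP^*$, where $\deg P\le n$ and $P$ has no zeros in the open upper half plane. Since the bands are nondegenerate, for a nonzero pair of polynomials the inequalities $|P|\le a|Q|$ on $E^+$ and $|Q|\le b|P|$ on $E^-$ imply $Z[P/Q]\le ab$, even if there are common factors.

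A function with finite deviation $Z$ is \emph{normalized} if $\max_{E^+}|R|\cdot\min_{E^-}|R|=1$. A positive constant factor achieves this. The real rational function $r:=RR^*$ equals $|R|^2$ on $\RP$, and for normalized $R$
$$
r(E^+)\subseteq[0,Z],\qquad r(E^-)\subseteq[1/Z,+\infty].
$$
In lowest terms $r=p/q$ with $p,q\ge0$ on $\RR$. Hence $\deg r=2k$ is even, and $k$ is the least degree of a function with the modulus $|R|$ on $\RP$. We call $d:=n-k$ the \emph{defect} of $R$. For real $R$ it is the usual defect $n-\deg R$.

\subsection{Equiripple property}
For disjoint closed sets $X^0,X^1\subset\RP$, let $\Alt(X^0,X^1)$ be the largest number of cyclically ordered points which belong to the two sets in turn. It is zero if one of the sets is empty. It equals the number of components of $\RP\setminus(X^0\cup X^1)$ with endpoints in different sets, and it is finite and even.

\begin{dfn}
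For a normalized function $R$ with deviation $Z$ put
\begin{align*}
\Ext^0&:=\{x\in E^-:\ r(x)=1/Z\}\cup\{x\in\RP:\ r(x)=0\},\\
\Ext^1&:=\{x\in E^+:\ r(x)=Z\}\cup\{x\in\RP:\ r(x)=\infty\},
\end{align*}
and $\Alt^*(R):=\Alt(\Ext^0,\Ext^1)$.
\end{dfn}

Zeros and poles are counted wherever they lie, in the transition bands too. The degree, deviation, defect and $\Alt^*$ are invariant under real projective changes of $x$.

\begin{thrm}\label{main}
Assertions 1--3 hold for every band set $E$ and every $n\ge0$.

1. The value $Z_\CC(n,E)$ is attained, and all normalized optimizers have the same modulus on $\RP$. A normalized function $R$ of degree at most $n$ and defect $d$ is an optimizer if and only if
\be\label{crit}
\Alt^*(R)\ge4n+2-2d.
\ee
In particular, if such a function is real, then $\pm R$ are the only normalized optimizers in the union of all topological classes.

2. The defect of an optimizer satisfies $d\le\nu-1$. An optimizer of the least degree $n-d$ has at most $\nu-1-d$ non-real zeros and poles in total. If $\nu=1$, as is always the case for two or three bands, then $Z_\RR=Z_\CC$ and \eqref{crit} is also necessary for the global real optimum.

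3. With $L(s):=216000\,s\log(12s+1)$ we have
\be\label{upper}
Z_\CC(n,E)\le Z_\RR(n,E)\le L(m^+)L(m^-)\,Z_\CC(n,E).
\ee

4. There is an absolute constant $c_*>0$ such that for each sufficiently large $N$ some set $E$ with $m^+=m^-=N$ satisfies
$$
Z_\RR(N+1,E)\ge c_*\frac{N^2}{\log^2N}\,Z_\CC(N+1,E).
$$
\end{thrm}

\begin{rmk}
The function $Z\kappa(Z)$ increases. So for $Z_\RR<1$ inequality \eqref{upper} gives, in the notation of \cite{B21},
$$
\frac{\kappa(Z_\CC)}{L(m^+)L(m^-)}\le\max_\sigma\varkappa(n,E,\sigma)\le\kappa(Z_\CC).
$$
No attempt was made to reduce the numerical constant in $L$.
\end{rmk}

\begin{rmk}
The class optimizer of Sect.~\ref{example} has $\Alt^*(R_0)=8<10$, so \eqref{crit} rejects it.
\end{rmk}

\subsection{Technical propositions}
We need five lemmas. The first is classical. Lemmas \ref{few}--\ref{cancel} serve assertion 3: they leave few non-real zeros in the numerator, move these to well separated real positions, and cancel those which land in a stopband. Lemma \ref{grid} serves assertion 4. From now on the coordinate is chosen so that $\infty\notin E$.

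\begin{lmm}\label{signs}
Let $X^0,X^1\subset\RP$ be disjoint closed sets and let $l\ge0$ be an integer.

a) If $\Alt(X^0,X^1)\ge2l+2$ and $\infty\notin X^0\cup X^1$, then a real polynomial $\Delta$ of degree at most $2l$ with $\Delta\ge0$ on $X^0$ and $\Delta\le0$ on $X^1$ vanishes identically.

b) If $\Alt(X^0,X^1)\le2l$, then there is a real polynomial $\Delta$ of degree $2l$ such that $\Delta(x)/(1+x^2)^l$ is positive on $X^0$ and negative on $X^1$.
\end{lmm}
Proof. a) The divided difference of $\Delta$ at $2l+2$ alternating points is zero, and no two of its terms have opposite signs. So $\Delta$ vanishes at all these points.

b) Let $\Alt(X^0,X^1)=2l'$. Pick a finite point $x_j$ in each complementary arc with endpoints in different sets, and take $\Delta=\pm(1+x^2)^{l-l'}\prod_j(x-x_j)$. ~~\bl

\begin{lmm}\label{few}
Let $R=P/Q$ be an irreducible fraction with $\deg R\le n$ and $Z[R]<\infty$. There are a real polynomial $P_0$ with only real zeros and a monic polynomial $S$ with all zeros in the open lower half plane such that $\deg P_0S\le n$, $\deg S<m^-$ and
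\be\label{P0S}
|Q|\le|P_0S|\ \text{ on }E^-,\qquad |P_0S|\le Z[R]\,|Q|\ \text{ on }E^+.
\ee
\end{lmm}
Proof. The polynomial $q=QQ^*$ is positive on $E^+$. Minimize $z$ over the real polynomials $p$ of degree at most $2n$ subject to
$$
p\ge0\ \text{ on }\RR,\qquad p\ge q\ \text{ on }E^-,\qquad p\le zq\ \text{ on }E^+.
$$
A multiple of $PP^*$ is admissible with $z=Z[R]^2$. The minimum is attained by compactness, and it is positive because $p\not\equiv0$. For a minimizer put $\hat p=p/(1+x^2)^n$ and consider the disjoint closed sets
$$
X^0=\{x\in E^-:p=q\}\cup\{x\in\RP:\hat p=0\},\qquad X^1=\{x\in E^+:p=zq\}.
$$
Suppose that $\Alt(X^0,X^1)\le2n$, and take $\Delta$ from Lemma \ref{signs}b with $l=n$. For small $\tau>0$ the polynomial $p+\tau\Delta$ satisfies all constraints strictly, contrary to the minimality of $z$.

Hence some $n+1$ points of $X^1\subseteq E^+$ cut $\RP$ into $n+1$ open arcs, each meeting $X^0$. Each stopband lies in one arc. So at least $n+1-m^-$ arcs miss $E^-$, and each of them contains a zero of $\hat p$, necessarily of even order. Thus $p$ has at most $2(m^--1)$ non-real zeros, and we factor it as $p=P_0^2SS^*$. ~~\bl

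\begin{lmm}\label{koebe}
Let $S=S_1+iS_2$, with real polynomials $S_1,S_2$, be monic of degree $k$, $1\le k<m^-$, and have all its zeros in the open lower half plane. There is $\zeta\in[-1,1]$ with the following properties. The polynomial $G:=S_1-\zeta S_2$ has $k$ simple real zeros $t_j$, and
\be\label{fractions}
\frac{S_2(x)}{G(x)}=\sum_{j=1}^k\frac{a_j}{x-t_j},\qquad a_j\ne0.
\ee
There are pairwise disjoint intervals $I_j=(t_j-s_j,t_j+s_j)$ which contain no endpoint of a stopband and satisfy
\be\label{Lambda}
\sum_{j=1}^k\frac{|a_j|}{s_j}\le\Lambda:=48\,m^-\log(12m^-+1).
\ee
\end{lmm}
Proof. The polynomials $S$ and $S^*$ are coprime, hence so are $S_1$ and $S_2$. Also $\deg S_2<k=\deg S_1$. Thus $f:=S_1/S_2$ has degree $k$ and $f(\infty)=\infty$. Let $X$ consist of the critical points of $f$ and the endpoints of the stopbands, with the poles of $f$ removed. This set is nonempty, since $f$ has fewer than $2m^-$ poles. Denote by $o(e)$ the local degree of $f$ at $e$. As $f$ has $2k-2$ critical points counted with multiplicity,
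$$
\sum_{e\in X}o(e)\le2(2k-2)+2m^-\le W:=6m^-.
$$

Let $Y$ be the set of $\zeta\in[-1,1]$ with $|\zeta-{\rm Re}\,f(e)|\ge1/(2W)$ for all $e\in X$. Its measure is at least $1$, and for each $e\in X$
$$
\int_Y\frac{d\zeta}{|\zeta-f(e)|}\le2\int_{1/(2W)}^{1+1/(2W)}\frac{ds}{s}=2\log(2W+1).
$$
Therefore we can fix $\zeta\in Y$ with
\be\label{average}
\sum_{e\in X}\frac{o(e)}{|\zeta-f(e)|}\le2W\log(2W+1).
\ee
It is not a critical value of $f$. So the zeros $t_j$ are simple, and \eqref{fractions} holds with $a_j=1/f'(t_j)$. At $t_j$ the values $S=(\zeta+i)S_2$ and $S^*=(\zeta-i)S_2$ have equal moduli. Since $|S|>|S^*|$ above the real axis and $|S|<|S^*|$ below it, $t_j$ is real.

Let $\psi_j$ be the branch of $f^{-1}$ with $\psi_j(\zeta)=t_j$. Let $|w-\zeta|<\rho_j$ be the largest disc in which $\psi_j$ is holomorphic and omits $X$. The function $\psi_j$ is univalent. An entire univalent function omits no value, so $\rho_j<\infty$. The images of different branches are disjoint. Indeed, $\psi_j(w)=\psi_l(w')$ forces $w=w'$, and then $\psi_j=\psi_l$ on the smaller disc because $f$ is locally invertible there.

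The bounded algebraic function $\psi_j$ is continuous in its closed disc. If it omitted $X$ on the boundary too, it would continue to a larger disc and omit $X$ there. Hence it takes a boundary value $e_j\in X$, and $\rho_j=|\zeta-f(e_j)|$. For $w$ near $f(e)$ the equation $f=w$ has only $o(e)$ solutions near $e$. So a point $e$ occurs as $e_j$ for at most $o(e)$ indexes $j$. Now \eqref{average} gives $\sum_j1/\rho_j\le2W\log(2W+1)=\Lambda/4$.

By Koebe's theorem \cite{Dur}, the image of a disc of radius $\rho$ with center $\zeta$ under a univalent map $\psi$ contains the disc of radius $|\psi'(\zeta)|\rho/4$ with center $\psi(\zeta)$. Put $s_j:=|a_j|\rho_j/4$. Then $I_j$ lies in the image of $\psi_j$, which contains neither points of $X$ nor poles of $f$. All assertions follow. ~~\bl

\medskip
The polynomials $h_j$ in the next proof are multiples of the reproducing kernels of a de Branges space \cite{dB}. No facts about those spaces are needed.

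\begin{lmm}\label{cancel}
Let $P,Q$ be nonzero polynomials of degree at most $n$ with $|Q|\le|P|$ on $E^-$ and $|P|\le|Q|$ on $E^+$. Let $P$ vanish at the points $z_j=t_j+iy_j$, $y_j>0$, $j\in J$. Suppose that the intervals $I_j=(t_j-s_j,t_j+s_j)$ are pairwise disjoint, lie in $E^-$, and $\sum_jy_j/s_j\le0.01$. Then there is a polynomial $\hat Q$ of degree at most $n$ which vanishes at all $z_j$ and satisfies
$$
|\hat Q|\le10|P|\ \text{ on }E^-,\qquad|\hat Q-Q|\le0.085|Q|\ \text{ on }E^+.
$$
\end{lmm}
Proof. Write $PP^*+QQ^*=DD^*$, where $\deg D\le n$ and $D$ has no zeros in the open upper half plane. The rational functions $P/D$, $P^*/D$, $Q/D$ and $A:=D^*/D$ are bounded by $1$ on $\RR$, hence in the closed upper half plane.

We first show that the values $\gamma_j:=A(z_j)$ stay away from the unit circle. The function $B:=PP^*/D^2$ vanishes at $z_j$. On the real axis $B=A|P/D|^2$, so $|A-B|=|Q/D|^2$. This is at most $1/2$ on $E^-$ and at most $1$ elsewhere. The harmonic measure of $\RR\setminus I_j$ at $z_j$ is $\frac2\pi\arctan(y_j/s_j)\le0.01$. The Poisson formula for $A-B$ gives $|\gamma_j|\le0.51$.

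Conjugating the equality $D^*(z_j)=\gamma_jD(z_j)$, we see that
$$
h_j(x):=y_j\,\frac{D(x)-\bar\gamma_jD^*(x)}{x-\bar z_j}
$$
is a polynomial of degree less than $n$. Put $H_j:=h_j/D=y_j(1-\bar\gamma_jA)/(x-\bar z_j)$. In the closed upper half plane
$$
|H_j(z_j)|=\frac{1-|\gamma_j|^2}2>0.36,\qquad|H_j|\le2,\qquad
|H_j(x)|\le\frac{2y_j}{s_j}\ \text{ if }{\rm Re}\,x\notin I_j.
$$
Consider the linear system $\sum_j\xi_jH_j(z_l)=Q(z_l)/D(z_l)$, $l\in J$. In each row the moduli of the off-diagonal entries sum to at most $0.02$, and the right hand side has modulus at most $1$. By diagonal dominance there is a solution with $|\xi_j|\le1/0.34<3$.

The polynomial $\hat Q:=Q-\sum_j\xi_jh_j$ vanishes at all $z_l$. A point of $E^-$ lies in at most one interval $I_j$, and a point of $E^+$ lies in none. Therefore
$$
|\hat Q-Q|\le6.06|D|\le6.06\sqrt2\,|P|\ \text{ on }E^-,\qquad
|\hat Q-Q|\le0.06|D|\le0.06\sqrt2\,|Q|\ \text{ on }E^+,
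$$
and both estimates follow. ~~\bl

\medskip
For an integer $h\ge20$ put
$$
\eta:=h^{-2},\qquad\varphi(x):=\Bigl|\frac{x+i\eta}{1+i\eta x}\Bigr|,\qquad
C_h:=\{\pm e^{j/h}:\ j\in\mathbb{Z},\ |j|\le\lceil3h\log h\rceil\}.
$$
The set $C_h$ has at most $13h\log h$ points, and $\eta\le\varphi\le1/\eta$ on $\RR$.

\begin{lmm}\label{grid}
Let $\lambda:=h/20$. No real rational function $M$ of degree one satisfies
\be\label{match}
\frac1{2\lambda}\le\frac{|M(c)|}{\varphi(c)}\le2\lambda
\ee
at all points $c\in C_h$. No constant $M$ satisfies \eqref{match} at all points of $C_h$ but one.
\end{lmm}
Proof. Let $\omega=|M|/\varphi$. Under \eqref{match} the ratio of two values of $\omega$ is at most $h^2/100$. The least positive point $c_0$ of $C_h$ satisfies $c_0\le\eta/h$. So $\varphi(\pm c_0)\le2\eta$ and $\varphi(\pm1/c_0)\ge1/(2\eta)$, which settles the case of a constant.

Let $M$ have the zero $t$ and the pole $1/t'$, where $t,t'\in\RP$. We have $\varphi(1/x)=1/\varphi(x)$, and $C_h$ is invariant under $x\mapsto1/x$. Hence the change $M(x)\mapsto1/M(1/x)$ preserves \eqref{match}. It interchanges $t$ and $t'$.

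Suppose that $|t|,|t'|\le1/4$. A constant factor does not affect ratios, so let $M=(x-t)/(1-t'x)$. Take the point $c\in C_h$ of the same sign as $t$ (any sign if $t=0$) with the least modulus $|c|\ge|t|$. Then $|c|\le1/2$ and $|c-t|\le\max(|c|,\eta)/h$, whence $\omega(c)\le2/h$. By symmetry $\omega\ge h/2$ at another point of $C_h$. The ratio is at least $h^2/4$.

Otherwise we may assume that $|t|>1/4$, possibly $t=\infty$. Pick $b\in C_h\cap[1/10,1/8]$. The modulus of the numerator of $M$ varies by a factor of at most $3$ on $[-b,b]$. The modulus of the denominator is maximal on this segment at an endpoint $c=\pm b$. So $|M(c_0)|\ge|M(c)|/3$. Since $\varphi(c)\ge1/11$, we get $\omega(c_0)/\omega(c)\ge h^2/66$. Both cases contradict \eqref{match}. ~~\bl

\section{Proof of the main theorem}

{\bf 0. Existence.} Take a minimizing sequence of normalized fractions $P/Q$ and put the coefficient vectors of the pairs $(P,Q)$ on the unit sphere. A limit pair is nonzero and satisfies $|P|^2\le Z_\CC|Q|^2$ on $E^+$ and $|Q|^2\le Z_\CC|P|^2$ on $E^-$. If $Z_\CC=0$, or if one of the polynomials vanishes identically, then both vanish. So $Z_\CC>0$ and $P/Q$ is an optimizer.

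\medskip
In the next two steps $R$ is normalized, $Z=Z[R]$, $k=n-d$, and $r=p/q$ in lowest terms with $p,q\ge0$. We place $\infty$ in a transition band, away from the zeros and poles of $r$. Then $\deg p=\deg q=2k$, and \eqref{crit} reads $\Alt^*(R)\ge2(n+k)+2$.

\medskip\noindent
{\bf 1. Sufficiency.} Assume \eqref{crit}. Let $P_1/Q_1$ be any normalized irreducible fraction of degree at most $n$ and deviation at most $Z$. Put $p_1=P_1P_1^*$, $q_1=Q_1Q_1^*$ and $\Delta=p_1q-q_1p$. At the four kinds of extremal points
\be\label{four}
\Delta=\begin{cases}
p_1q&\text{where }r=0,\\
p\,(Zp_1-q_1)&\text{where }r=1/Z\text{ on }E^-,\\
-q_1p&\text{where }r=\infty,\\
-q\,(Zq_1-p_1)&\text{where }r=Z\text{ on }E^+.
\end{cases}
\ee
Thus $\Delta\ge0$ on $\Ext^0$ and $\Delta\le0$ on $\Ext^1$. Since $\deg\Delta\le2(n+k)$, Lemma \ref{signs}a gives $\Delta\equiv0$, that is $|P_1/Q_1|=|R|$ on $\RP$. So $R$ is optimal and the optimal modulus is unique.

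\medskip\noindent
{\bf 2. Necessity.} If \eqref{crit} fails, then $\Alt^*(R)\le2(n+k)$ by parity. Take $\Delta$ from Lemma \ref{signs}b with $l=n+k$. Consider the map $(p_1,q_1)\mapsto p_1q-q_1p$ on pairs of real polynomials of degree at most $2n$. Its kernel consists of the polynomial multiples of $(p,q)$ and has dimension $2d+1$. Its image has dimension $2(n+k)+1$, so it is the whole space of polynomials of degree at most $2(n+k)$. Choose a preimage $(p_1,q_1)$ of $\Delta$ and put
$$
p_\tau=(1+x^2)^dp+\tau p_1,\qquad q_\tau=(1+x^2)^dq+\tau q_1.
$$
Consider four continuous functions on compact sets: $p_\tau/(1+x^2)^n$ and $q_\tau/(1+x^2)^n$ on $\RP$, $Zp_\tau-q_\tau$ on $E^-$, and $Zq_\tau-p_\tau$ on $E^+$. For $\tau=0$ they are nonnegative. By the identities \eqref{four}, the coefficient of $\tau$ in each of them is positive wherever that function vanishes for $\tau=0$. Hence all four are strictly positive for small $\tau>0$. Factoring $p_\tau$ and $q_\tau$, we obtain a function of degree at most $n$ and deviation less than $Z$.

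Two real functions with the same modulus differ at most by sign. Assertion 1 is proved.

\medskip\noindent
{\bf 3. Non-real zeros and poles.} A maximal alternation set of an optimizer contains at least $n+k+1$ points of $\Ext^1$. Each of them is a pole, or a point of $E^+$ followed in this set by a zero, or a point of $E^+$ followed by a point of $E^-$. The last case occurs at most $\nu$ times, because exactly $\nu$ transition bands lead from a passband to a stopband in the positive direction. So $r$ has at least
$$
n+k+1-\nu=2k-(\nu-1-d)
$$
distinct zeros and poles on $\RP$. An optimizer of degree $k$ has $2k$ zeros and poles in all, which gives both bounds of assertion 2. For $\nu=1$ it is a constant multiple of a real function, and the rest of assertion 2 follows.

\medskip\noindent
{\bf 4. Return to real functions.} We prove the following one-sided statement.

\smallskip
{\it Let $R=P/Q$ be irreducible, $\deg R\le n$ and $Z:=Z[R]<\infty$. Then there is an irreducible fraction $R_1$ with a real numerator, $\deg R_1\le n$ and $Z[R_1]\le L(m^-)Z$. If $Q$ is real, the denominator of $R_1$ can be taken real as well.}
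\smallskip

The numerator built below has only real zeros. Hence reduction to lowest terms keeps real polynomials real, and we may ignore it.

Put $K:=100\Lambda$ with $\Lambda$ from \eqref{Lambda}, so that $L(m^-)=45K$. If $4KZ>1$, take $R_1=1$. Otherwise take $P_0$ and $S$ from Lemma \ref{few}. If $S=1$, take $R_1=P_0/Q$. In the remaining case apply Lemma \ref{koebe} to $S$. Each interval $I_j$ either lies in $E^-$ or misses it. Let $J$ be the set of indexes of the first kind, and put
$$
y_j=\frac{|a_j|}K,\quad z_j=t_j+iy_j,\quad
V=\prod_{j\in J}(x-z_j),\quad V_0=\prod_{j\in J}(x-t_j),\quad\Phi=\frac V{V_0}.
$$
Then $\sum y_j/s_j\le0.01$. Each factor $1-iy_j/(x-t_j)$ of $\Phi$ has modulus at least $1$ on $\RR$. On $E^+$ we have $|\Phi-1|\le e^{0.01}-1<0.011$.

We compare the polynomial $G\Phi$ with $S$. Since $|G|\le\sqrt2|S|$ on $\RR$, we have $|G\Phi|\le2|S|$ on $E^+$. Next, the identity $S=G+(\zeta+i)S_2$ and \eqref{fractions} give
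$$
|S(x)|\le|G(x)|\Bigl(1+\sqrt2\sum_j\frac{|a_j|}{|x-t_j|}\Bigr),
$$
where the sum runs over all zeros of $G$. By \eqref{Lambda} the terms with $x\notin I_j$ sum to at most $\Lambda$, and $1+\sqrt2\Lambda\le K$. Let $x\in E^-$. If $x$ lies in no $I_j$, then $|S|\le K|G|\le K|G\Phi|$. Otherwise it lies in exactly one $I_j$, with $j\in J$, and
$$
|S|\le K|G|\Bigl(1+\frac{\sqrt2\,y_j}{|x-t_j|}\Bigr)\le2K|G|\frac{|x-z_j|}{|x-t_j|}\le2K|G\Phi|,
$$
which extends to $x=t_j$ by continuity. By \eqref{P0S}, the polynomial $\hat P:=2KP_0G\Phi$ of degree at most $n$ satisfies
$$
|Q|\le|\hat P|\ \text{ on }E^-,\qquad|\hat P|\le4KZ|Q|\le|Q|\ \text{ on }E^+.
$$
It vanishes at the distinct points $z_j$, $j\in J$. Let $\hat Q$ be given by Lemma \ref{cancel} for the pair $\hat P,Q$. Cancel the common factor $V$:
$$
P_1:=\hat P/V=2KP_0G/V_0,\qquad Q_1:=\hat Q/V.
$$
The polynomial $P_1$ is real and has only real zeros. On $E^+$ we have $Q_1=(Q/V_0)\cdot(\hat Q/Q)/\Phi$, and $|(\hat Q/Q)/\Phi-1|\le0.085+0.011$. Therefore
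\be\label{final}
|Q_1|\le10|P_1|\ \text{ on }E^-;\qquad
\Bigl|Q_1-\frac Q{V_0}\Bigr|\le0.1\Bigl|\frac Q{V_0}\Bigr|,\quad
|P_1|\le4KZ\Bigl|\frac Q{V_0}\Bigr|\ \text{ on }E^+.
\ee
Hence $Z[P_1/Q_1]\le40KZ/0.9<L(m^-)Z$. If $Q$ is real, then \eqref{final} remains true with $(Q_1+Q_1^*)/2$ in place of $Q_1$. The one-sided statement is proved.

Apply it to a complex optimizer. The function $1/R_1$ has a real denominator, and its deviation for the interchanged sets $E^\pm$ equals $Z[R_1]$. A second application, to $1/R_1$ and the interchanged sets, costs the factor $L(m^+)$ and gives a real function. Its reciprocal proves \eqref{upper}.

\medskip\noindent
{\bf 5. Sharpness.} We put a tiny pair of bands near each point of $C_h$. Each pair consumes one unit of degree and fixes the modulus of the remaining factor at that point.

For large $N$ let $h$ be the largest integer with $13h\log h\le N$. Then $h\ge20$ and $h\ge{\rm const}\cdot N/\log N$. Enlarge $C_h$ to a set $C\subset\RR$ of $N$ points, and keep $\eta,\varphi,\lambda$ as in Lemma \ref{grid}. Fix $0<\theta<\min(\eta,1/\lambda)$ so small that the following holds.

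\smallskip
$(*)$ {\it If a real function $g$ of degree one satisfies $|g(\pm\theta)|\le\lambda\theta$ and $|g(\pm1/\theta)|\ge1/(\lambda\theta)$, then $1/(2\lambda)\le|g(v)|/v\le2\lambda$ for $\eta\le v\le1/\eta$.}
\smallskip

To see that this is possible, write $g=(\alpha_1v+\alpha_0)/(\beta_1v+\beta_0)$ with real coefficients whose largest modulus is $1$. Suitable choices of the signs give
$$
\theta|\alpha_1|+|\alpha_0|\le\lambda\theta(\theta|\beta_1|+|\beta_0|),\qquad
\theta|\beta_0|+|\beta_1|\le\lambda\theta(\theta|\alpha_0|+|\alpha_1|).
$$
As $\theta\to0$ we get $\alpha_0,\beta_1=O(\theta)$, then $\max(|\alpha_1|,|\beta_0|)=1$ and $1/\lambda-O(\theta)\le|\alpha_1/\beta_0|\le\lambda+O(\theta)$, uniformly in $g$. This implies $(*)$.

For small $\delta>0$ put
$$
v_c(x):=\varphi(c)\frac{x-c}{x-c-\delta},\qquad
E^+:=\bigcup_{c\in C}\{|v_c|\le\theta\},\qquad E^-:=\bigcup_{c\in C}\{|v_c|\ge1/\theta\}.
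$$
Since $\theta<\varphi(c)<1/\theta$, each $c$ contributes one passband and one stopband. In the coordinate $u=(x-c)/\delta$ they are bounded segments independent of $\delta$. On these two bands the function
$$
\frac{x+i\eta}{1+i\eta x}\prod_{c\in C}\frac{x-c}{x-c-\delta}
$$
has modulus $|v_c|(1+O(\delta))$. Hence $Z_\CC(N+1,E)\le2\theta^2$ for small $\delta$. We claim that $Z_\RR(N+1,E)\ge\lambda^2\theta^2$ for all small $\delta$. This gives the ratio $h^2/800$ and proves assertion 4.

Suppose not. Then along a sequence $\delta\to0$ there are real functions $R_\delta$ of degree at most $N+1$ with $|R_\delta|\le\lambda\theta$ on $E^+$ and $|R_\delta|\ge1/(\lambda\theta)$ on $E^-$. Normalizing the coefficients and passing to a subsequence, we get limits
$$
R_\delta(x)\to M(x),\qquad R_\delta(c+\delta u)\to g_c(u),\quad c\in C.
$$
They are real rational functions, the constants $0$ and $\infty$ being allowed. The convergence is locally uniform in the spherical metric outside finite exceptional sets. Each $g_c$ inherits the two inequalities on its bands, so it is not constant, as $\lambda\theta<1$. We use a degree count which is standard for degenerating rational maps:
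\be\label{count}
\deg M+\sum_{c\in C}\deg g_c+\#\{c\in C:\ g_c(\infty)\ne M(c)\}\le N+1.
\ee

To check it, take $w\in\CC$ different from all $M(c)$ and $g_c(\infty)$, whose preimages under $M$ and all $g_c$ are finite and not exceptional. Surround $M(c)$ and $g_c(\infty)$ by small closed spherical discs which omit $w$ and are disjoint if the centers differ. Fix a sufficiently small $b>0$. By Hurwitz's theorem, for small $\delta$ the function $R_\delta$ takes the value $w$ at least $\deg M$ times outside all discs $|x-c|\le b$, and at least $\deg g_c$ times in the disc $|x-c|<\delta/b$. It maps the two boundary circles of the annulus $\delta/b\le|x-c|\le b$ into the two spherical discs. If these are disjoint, the connected image of the annulus meets the complement of their union. It is open and closed in this connected complement, so it contains $w$. This proves \eqref{count}.

Call $c$ regular if $\deg g_c=1$ and $g_c(\infty)=M(c)$. By \eqref{count}, either $\deg M=1$ and all points are regular, or $M$ is constant and at most one point is not regular. At a regular point, $g_c$ is a real function of degree one in the variable $v_c$, and $u=\infty$ corresponds to $v_c=\varphi(c)$. So $(*)$ gives \eqref{match} at every regular point, which contradicts Lemma \ref{grid}. ~~\bl

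\section{Conclusion}
Once complex coefficients are admitted, the filter problem has a unique optimal modulus and a projectively invariant equiripple criterion which needs no topological data. The same optimizer estimates the best of the $2^{m-1}$ real classes. For large even $m$ the worst ratio $Z_\RR/Z_\CC$, over all degrees and all sets of $m$ bands, lies between constant multiples of $m^2/\log^2m$ and $m^2\log^2m$.

Two questions are not settled here. One is the exact power of the logarithm. The other is a criterion which is both necessary and sufficient for the global real optimum when $Z_\RR>Z_\CC$ and which avoids going through the classes.

\end{document}
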